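# A Short Proof that Only the Triplet-Consistent Polytope is Universally Rooted

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rerooting replaces a binary graphical model by an equivalent one, yet it may change the accuracy of a relaxation. Rowland and Weller showed that among the Sherali-Adams relaxations $\mathbb L_r$, $r\ge2$, for binary models with potentials on at most $r$ variables, only $\mathbb L_3$ is unaffected by the choice of root. Here polytopes for different roots are compared through their flipping-invariant marginals in the uprooted model. We give a short, self-contained proof of this theorem. The case $r=3$ follows directly from an extension property of four symmetric bits. All other orders are handled by one example with three potentials: a frustrated triangle that is switched on when the remaining $r-2$ variables agree.

## 1 Introduction

Linear programming relaxations are a standard way to bound the best score of a discrete graphical model. The Sherali-Adams relaxation $\mathbb L_r$ [6] replaces a joint distribution by consistent distributions on clusters of $r$ variables. A binary model may be *uprooted* to a symmetric model with one more variable, and then *rerooted* by clamping any variable. This leaves the inference problem essentially unchanged, but need not preserve the value of its relaxation.

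Weller [7] introduced these operations for pairwise models, and showed that the triplet-consistent polytope $\mathbb L_3$ treats all roots alike. Rowland and Weller [5, Theorems 20 and 21] extended this to potentials on three variables, and proved that no other order $r\ge2$ has the property. Their argument for $r=3$ uses a basis of even potentials to reduce the size of hyperedges, then appeals to an extension of the analysis in [7]. For $r\ne3$ they give two families of examples, one with $r+1$ potentials for even $r$ and one with $\binom{r+1}{2}$ potentials for odd $r$. The second requires a count of subsets by parity.

We prove the same theorem more simply:

- In §3, we define the polytopes, including the convention needed for hyperedges that grow under rerooting.
- In §4.1, we treat $r=3$ for all hyperedge sizes up to three at once, with no reduction to the pairwise case.
- In §4.2, we treat every $r\ne3$ with one example. It needs no split by parity, and its verification uses only that three bits cannot all differ.

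Complete proofs are in the Appendix. They rely on no outside result.

**Related work.** Our two lemmas are known in substance, and we include their short proofs. Lemma 5 is the correspondence of [5, Theorem 17], a form of the covariance map [3]. Lemma 7 is equivalent to the classical fact that triangle inequalities describe the cut polytope of $K_4$ [1, 3]. Its proof, by choosing the fourth moment, follows Halliwell and Mawby [4, §4C].

The pseudomarginals in §4.2 are those used in [5]; our contribution there is the choice of potentials. Multiplying a valid inequality by an indicator is the basic step of [6]. Del Pia and Khajavirad [2] generalize triangle inequalities to cycles of three hyperedges, for a different relaxation and without flipping symmetry.

## 2 Notation and preliminaries

A model $M$ on a hypergraph $G=(V,E)$, with $V=\{1,\dots,n\}$, has a potential $\theta_e:\{0,1\}^e\to\mathbb R$ for each $e\in E$. The *score* of $x\in\{0,1\}^V$ is $\sum_e\theta_e(x_e)$, and the largest score is the *MAP score*.

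A distribution *on* $A$ means a probability distribution on $\{0,1\}^A$. A family of distributions is *locally consistent* if any two members have the same marginal on their common variables. We write $\bar x$ for $x$ with every bit flipped, and call $f$ *flipping-invariant* if $f(\bar x)=f(x)$ for all $x$. The symmetrization of $\nu$ is $(\operatorname{sym}\nu)(x)=\frac12[\nu(x)+\nu(\bar x)]$.

**Definition 1** (Sherali-Adams polytope). Let $r\ge2$. Call $G$ *$r$-admissible* if $|e|\le r\le|V|$ for all $e\in E$. For a locally consistent family on all $r$-subsets of $V$, write $\nu_A$ for its marginal on a set $A$ with $|A|\le r$. The polytope $\mathbb L_r(G)$ consists of the collections $(\nu_e)_{e\in E}$ obtained from such families.

The score of a collection of hyperedge distributions is the sum of the expected potentials. A relaxation is *tight* if its largest score equals the MAP score.

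## 3 Relaxations of uprooted and rerooted models

Throughout this section, $G$ is $r$-admissible.

**Definition 2** (Uprooting and rerooting). The hypergraph $\nabla G$ has vertices $V^+=V\cup\{0\}$ and hyperedges $E^+=\{e\cup\{0\}:e\in E\}$. The uprooted model $M^+$ has the flipping-invariant potentials
$$\theta_{e\cup\{0\}}(x_0=0,\,x_e)=\theta_{e\cup\{0\}}(x_0=1,\,\bar x_e)=\theta_e(x_e).$$
For $i\in V^+$, clamping $x_i=0$ in $M^+$ gives the rerooted model $M_i$. Its hypergraph $G_i$ has vertices $V_i=V^+\setminus\{i\}$ and hyperedges $F\setminus\{i\}$, indexed by $F\in E^+$.

Thus $M_0=M$. By flipping invariance, all these models have the same MAP score.

**Definition 3** (Symmetrized polytopes). An *$i$-cluster* is an $(r+1)$-subset of $V^+$ containing $i$. The polytope $\widetilde{\mathbb L}^{\,i}_{r+1}(\nabla G)$ consists of the collections $(\mu_F)_{F\in E^+}$ that extend to a locally consistent family of flipping-invariant distributions on the hyperedges and all $i$-clusters. Using all $(r+1)$-subsets in place of the $i$-clusters defines $\widetilde{\mathbb L}_{r+1}(\nabla G)$.

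A hyperedge $F\in E^+$ that misses $i$ keeps its extra vertex in $G_i$, so it may have $r+1$ vertices. Its potential remains flipping-invariant, and therefore sees only a symmetrized marginal. The next definition makes this convention explicit.

**Definition 4** (Rerooted polytope). A point of $\mathbb L_r(G_i)$ is obtained from a locally consistent family $\nu$ on the $r$-subsets of $V_i$ by recording, for each $F\in E^+$:

- (a) if $i\in F$, the marginal $\nu_{F\setminus\{i\}}$;
- (b) if $i\notin F$, a flipping-invariant distribution on $F$ whose marginal on every $A\subseteq F$ with $|A|\le r$ is $\operatorname{sym}\nu_A$.

For $i=0$, this is Definition 1. When $|F|\le r$, rule (b) simply records $\operatorname{sym}\nu_F$. So if $G_i$ is $r$-admissible, optimizing over $\mathbb L_r(G_i)$ is the ordinary relaxation of $M_i$.

Some such convention is needed before one can speak of affine bijections. For example, take $V=\{1,2,3\}$ and $E=\{\{1,2\}\}$. Then $\mathbb L_3(G)$ has dimension 3, whereas unsymmetrized marginals on the hyperedge $\{0,1,2\}$ of $G_3$ have dimension 7.

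**Lemma 5** (Lifting). For every $i\in V^+$, there is an affine bijection $\mathbb L_r(G_i)\to\widetilde{\mathbb L}^{\,i}_{r+1}(\nabla G)$ that preserves scores for all potentials on $G$.

**Definition 6** (Universally rooted). $\mathbb L_r$ is *universally rooted* if, for every $r$-admissible $G$ and every $i\in V$, there is an affine score-preserving bijection between $\mathbb L_r(G)$ and $\mathbb L_r(G_i)$.

## 4 Only $\mathbb L_3$ is universally rooted

We prove each half of the theorem both for the rooted polytopes and for their uprooted equivalents.

### 4.1 Order three: missing clusters can be filled in

Whatever the root $i$, every triple lies in some $i$-cluster of size four. The following lemma then supplies all the other clusters.

**Lemma 7** (Extension from triples). Locally consistent, flipping-invariant distributions on the four triples of a 4-set $U$ are the marginals of a flipping-invariant distribution on $U$.

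**Theorem 8.** For every 3-admissible $G$ and every $i\in V^+$, we have $\widetilde{\mathbb L}^{\,i}_4(\nabla G)=\widetilde{\mathbb L}_4(\nabla G)$. Hence $\mathbb L_3$ is universally rooted.

The proofs of Lemma 5 and Theorem 8 never use that a hyperedge contains $0$. They therefore also apply if $0$ is omitted from hyperedges whose potentials do not depend on $x_0$, as in the pairwise setting of [7].

### 4.2 Other orders: a frustrated triangle with a switch

Let $V=\{1,\dots,r+1\}$ and $R=V\setminus\{1,2,3\}$. For each of the three pairs $\{a,b\}\subset\{1,2,3\}$, take the hyperedge $e=\{a,b\}\cup R$ with potential
$$\theta_e(x_e)=\mathbb 1[x_R\text{ is constant}]\,\Big(\mathbb 1[x_a\ne x_b]-\tfrac23\Big).\tag{1}$$
An empty $x_R$ counts as constant. This defines a model $M$ on an $r$-admissible hypergraph $G$.

**Theorem 9.** Let $r\ge2$ and $r\ne3$. The model (1) on $r+1$ variables has MAP score $0$, and $\mathbb L_r(G)$ contains a point of score $2/r$. For every $i\in V$, the largest score on $\mathbb L_r(G_i)$ is $0$. Hence
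$$\widetilde{\mathbb L}^{\,0}_{r+1}(\nabla G)\ne\widetilde{\mathbb L}^{\,i}_{r+1}(\nabla G)\qquad\text{for every }i\in V,$$
and $\mathbb L_r$ is not universally rooted.

The uprooted potentials in this example do not depend on $x_0$. The gap is thus also present in the ordinary relaxations, with $x_0$ deleted from each $M_i$.

## 5 Conclusion

Each half of the proof shows why three is exceptional. On four bits, any two configurations of opposite parity are neighbours up to a global flip, and this lets us fill in missing clusters. In the example, the switch must detect a single 1 among $r-2$ variables by testing whether they agree. This fails precisely when there is just one such variable.

## References

[1] F. Barahona and A. R. Mahjoub. On the cut polytope. *Mathematical Programming*, 36:157–173, 1986.

[2] A. Del Pia and A. Khajavirad. The complete edge relaxation for binary polynomial optimization. arXiv:2507.12831, 2025.

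[3] M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[4] J. J. Halliwell and C. Mawby. Fine's theorem for Leggett-Garg tests with an arbitrary number of measurement times. arXiv:1906.04865, 2019.

[5] M. Rowland and A. Weller. Uprooting and rerooting higher-order graphical models. In *Advances in Neural Information Processing Systems 30*, 2017.

[6] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3):411–430, 1990.

[7] A. Weller. Uprooting and rerooting graphical models. In *International Conference on Machine Learning*, PMLR 48:21–29, 2016.

# APPENDIX

The proofs are arranged as follows:

- §6.1 proves the lifting lemma of §3.
- §6.2 proves the results of §4.1, for $r=3$.
- §6.3 proves the result of §4.2, for $r\ne3$.

## 6 Proofs

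### 6.1 Proof for §3: Lifting

**Lemma 5** (Lifting). For $r$-admissible $G$ and $i\in V^+$, there is an affine score-preserving bijection $\mathbb L_r(G_i)\to\widetilde{\mathbb L}^{\,i}_{r+1}(\nabla G)$.

*Proof.* For a distribution $\nu$ on $A\subseteq V_i$, define its lift by
$$\hat\nu(x_i=0,\,x_A)=\hat\nu(x_i=1,\,\bar x_A)=\tfrac12\nu(x_A).$$
This is an affine bijection onto the flipping-invariant distributions on $A\cup\{i\}$, and its inverse is conditioning on $x_i=0$. It commutes with summing out variables of $A$, while summing out $x_i$ gives $\operatorname{sym}\nu$.

Locally consistent families on the $r$-subsets of $V_i$ therefore correspond exactly to locally consistent, flipping-invariant families on the $i$-clusters. Lift the distributions recorded under (a) in Definition 4, and keep those recorded under (b). The two rules then say precisely that each hyperedge distribution is consistent with the $i$-clusters. Consistency between distinct hyperedges follows, since their intersection has at most $r$ vertices and so lies in an $i$-cluster. This gives the bijection.

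Finally, for $i\in F$, the flipping-invariant potential $\theta_F$ has the same expectation under $\hat\nu$ as $\theta_F(x_i=0,\cdot)$ has under $\nu$. The terms with $i\notin F$ are unchanged, so scores are preserved. ∎

### 6.2 Proofs for §4.1: Order three

**Lemma 7** (Extension from triples). Locally consistent, flipping-invariant distributions $\mu_T$ on the triples $T$ of a 4-set $U$ extend to a flipping-invariant distribution on $U$.

*Proof.* Use spins $s_a=(-1)^{x_a}$, and let $c_{ab}=\mathbb E[s_as_b]$, which is well defined by consistency. Odd moments vanish by flipping invariance, so
$$\mu_T(s_T)=\tfrac18\Big(1+\sum_{\{a,b\}\subset T}c_{ab}s_as_b\Big).$$
Put $\chi(s)=\prod_{a\in U}s_a$. For any real $t$, the function
$$p(s)=\tfrac1{16}\Big(1+\sum_{\{a,b\}\subset U}c_{ab}s_as_b+t\,\chi(s)\Big)$$
is flipping-invariant, and summing out any one spin gives the corresponding $\mu_T$. In particular, $p$ has total mass 1, and
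$$p(s)+p(s')\ge0\quad\text{whenever $s$ and $s'$ differ in exactly one spin.}\tag{2}$$

Choose $t$ so that the minimum of $p$ on $\{\chi=1\}$ is $0$, attained at $z$, say. Then $p(z)=p(-z)=0$. Any $s$ with $\chi(s)=-1$ differs from $z$ in one or three spins, and hence from $z$ or $-z$ in exactly one. By (2), $p(s)\ge0$. So $p$ is nonnegative everywhere, and is the required distribution. ∎

**Theorem 8.** For 3-admissible $G$ and $i\in V^+$, we have $\widetilde{\mathbb L}^{\,i}_4(\nabla G)=\widetilde{\mathbb L}_4(\nabla G)$. Hence $\mathbb L_3$ is universally rooted.

*Proof.* The inclusion $\supseteq$ is immediate. For the converse, take a family on the hyperedges and $i$-clusters as in Definition 3. Every triple lies in an $i$-cluster, so the family determines locally consistent, flipping-invariant distributions on all triples.

Use Lemma 7 to give a distribution to each 4-set that does not yet have one. Two distinct sets of size at most four share at most three vertices, so the enlarged family is locally consistent. No hyperedge distribution has changed, which proves $\subseteq$.

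The polytope $\widetilde{\mathbb L}_4(\nabla G)$ does not depend on $i$. Applying Lemma 5 at $0$ and at $i$ gives the required bijection between $\mathbb L_3(G)$ and $\mathbb L_3(G_i)$. ∎

### 6.3 Proof for §4.2: Other orders

**Theorem 9.** For $r\ge2$ with $r\ne3$, the model (1) has MAP score $0$ and a point of score $2/r$ in $\mathbb L_r(G)$, while $\mathbb L_r(G_i)$ is tight for every $i\in V$. Hence $\widetilde{\mathbb L}^{\,0}_{r+1}(\nabla G)\ne\widetilde{\mathbb L}^{\,i}_{r+1}(\nabla G)$ for every $i\in V$, and $\mathbb L_r$ is not universally rooted.

*Proof.* At most two of the three pairs among $x_1,x_2,x_3$ can disagree. So every configuration scores at most $0$, and $(1,0,\dots,0)$ attains this value.

On each $r$-subset of $V$, set one uniformly chosen variable to 1 and the rest to 0. This family is locally consistent: its marginal on $A$ gives mass $1/r$ to each unit vector and the remaining mass to the zero vector. Consider the hyperedge $\{a,b\}\cup R$. If the 1 falls on $a$ or $b$, the potential equals $1/3$. If it falls in $R$, then $x_R$ is not constant, because $|R|=r-2\ne1$, and the potential equals $0$. The total score is therefore
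$$3\cdot\frac2r\cdot\frac13=\frac2r.$$

Now let $i\in V$. The potentials (1) are flipping-invariant, so $\theta_{e\cup\{0\}}(x_0,x_e)=\theta_e(x_e)$. Moreover, $V$ itself is an $i$-cluster. The score of any point of $\widetilde{\mathbb L}^{\,i}_{r+1}(\nabla G)$ is thus the expected score of $M$ under a single distribution on $V$, and so is at most $0$. By Lemma 5, the same bound holds on $\mathbb L_r(G_i)$, where a MAP configuration attains it.

Hence no score-preserving map sends $\mathbb L_r(G)$ into $\mathbb L_r(G_i)$. Also, the lift of our point of score $2/r$ lies in $\widetilde{\mathbb L}^{\,0}_{r+1}(\nabla G)$ but not in $\widetilde{\mathbb L}^{\,i}_{r+1}(\nabla G)$. ∎
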